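# Averaging Homographies: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Begelfor and Werman on the group $SL_n(\mathbb R)$ with its left-invariant Frobenius metric. The matrices with $\|g-I\|\le\frac15$ lie in the open geodesic ball of radius $\frac14$ about $I$. This ball is convex, every finite sample in it has a unique mean, and the unit-step Riemannian averaging iteration, started at a sample point, converges to that mean. The proof rests on two inequalities derived from the geodesic equation. It uses no curvature bound, comparison theorem or theorem on centers of mass.

## 1. Introduction and Outline

Different views of a planar object are related by homographies, which can be normalized to lie in $SL_3(\mathbb R)$. To fit a distribution to such views one first needs their average. Begelfor and Werman [4] take this to be the minimizer of the sum of squared distances in a left-invariant metric, and compute it by repeatedly averaging logarithms. Their theorem says that the Frobenius ball of radius $\frac15$ about the identity lies in a convex geodesic ball, and that for data in this ball the mean is unique and the iteration finds it.

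The argument in [4] bounds the injectivity radius by the Campbell–Baker–Hausdorff formula, bounds the sectional curvature, and refers to [5] for convexity, uniqueness and convergence. Most of the work on that route lies in the general theorems. Uniqueness inside a small ball is proved in [10], [11], and uniqueness on the whole manifold in [1]. Convergence is a further problem, since a unit step may leave the ball. It is treated in [8], [12] and [2], which for general curvature restrict the spread of the data further or shorten the step. In this paper we prove all three assertions directly, with the radii of [4].

Our main idea is to compare two geodesics $a,b$ through the matrix $a^{-1}b-I$ rather than through their distance. One completed square then gives uniqueness of short geodesics, convexity of the ball, and a bound on the error of an iterate by the size of its step. One explicit path shows that the steps tend to zero. Both estimates are averaged over the data, so we never need to show that the iterates stay in the ball.

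Several ingredients have precedents. Uniqueness through a differential inequality for a pair of solutions is the method of Jäger and Kaul [9], and completing the square with a Riccati equation is Legendre's classical device. Our Lemma 2 has the form of a cosine inequality usually deduced from a lower curvature bound [14], and its use for descent is standard. A gradient inequality related to (7) below is proved in [6] under an upper curvature bound.

Section 2 describes the Euclidean argument that we imitate, and Section 3 collects the background. Section 4 gives the algorithm and states the theorem, which is proved in Section 5. One scalar integral is estimated in the Appendix.

## 2. Motivation

For points $g_1,\dots,g_N$ of a Euclidean space with mean $\mu$, put $F(h)=\frac1N\sum\|g_i-h\|^2$ and $Y(h)=\frac1N\sum(g_i-h)$. Then

$$F(h+Y(h))=F(h)-\|Y(h)\|^2,\qquad \|h-\mu\|=\|Y(h)\|.$$

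Much weaker statements would suffice for convergence. If each step lowers $F$ by a fixed multiple of $\|Y\|^2$, the steps tend to zero. If the error is at most a fixed multiple of $\|Y\|$, the iterates then tend to $\mu$. The same two facts exclude a second minimizer. We prove them on the group as (6) and (7).

## 3. Mathematical background

Let $G=SL_n(\mathbb R)$, $n\ge2$. We use the inner product $\langle X,Y\rangle=\operatorname{tr}(XY^T)$, whose norm satisfies $\|XY\|\le\|X\|\|Y\|$. Paths are parametrized by $[0,1]$. By the *velocity* of a path $a$ we mean the traceless matrix $U=a^{-1}a'$. The length of $a$ is $\int_0^1\|U\|\,dt$, and $d$ is the resulting left-invariant distance. By Cauchy–Schwarz,

$$d(a(0),a(1))^2\le\int_0^1\|U\|^2dt. \tag{1}$$

Replacing $a$ by $ae^{\varepsilon\xi}$ changes $U$ by $\varepsilon(\xi'+[U,\xi])$ to first order. Varying the integral in (1) and integrating by parts gives the geodesic equation

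$$U'=[U^T,U]. \tag{2}$$

The geodesic from $I$ with initial velocity $X$ is $a(t)=\operatorname{expp}(tX)$, where

$$\operatorname{expp}(X)=e^{X^T}e^{X-X^T} \tag{3}$$

(see [3, Theorem 2.14] and [13]). Indeed, with $A=X-X^T$ this path has velocity $U=e^{-tA}Xe^{tA}$. Hence

$$\|U\|=\|X\|,\qquad U-U^T=X-X^T,\qquad aU^Ta^{-1}=X^T, \tag{4}$$

and $U'=[U,A]=[U^T,U]$.

*Remark.* In [4], expp is defined as the Riemannian exponential, but its formula is printed as $e^{-X^T}e^{X+X^T}$. This differs from (3) at second order by $[X^T,X]$. We follow the definition, and so use (3).

We need two textbook facts [7]. First, since $G$ is connected and its geodesics extend for all time, the Hopf–Rinow theorem says that closed bounded sets are compact and that any two points are joined by a minimizing geodesic. We write $\operatorname{logg}(g)$ for a traceless $X$ of least norm with $\operatorname{expp}(X)=g$, breaking ties arbitrarily. Thus $d(h,g)=\|\operatorname{logg}(h^{-1}g)\|$.

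Second, if expp is injective on $\|X\|<R$, then $g\mapsto\frac12d(I,g)^2$ is smooth where $d(I,g)<R$. Its gradient, translated to $I$, is the final velocity of the minimizing geodesic from $I$ to $g$.

## 4. Algorithm

Given $g_1,\dots,g_N\in G$, put

$$F(h)=\frac1N\sum_{i=1}^N d(h,g_i)^2,\qquad Y(h)=\frac1N\sum_{i=1}^N\operatorname{logg}(h^{-1}g_i).$$

A *mean* is a minimizer of $F$ over all of $G$. Algorithm 1 of [4] is the iteration

$$\mu_0=g_1,\qquad \mu_{k+1}=\mu_k\operatorname{expp}(Y(\mu_k)),$$

stopped once the step is shorter than a given tolerance.

**Theorem.** *Let $B=\{g\in G: d(I,g)<\frac14\}$.*

1. *$B$ is convex: any two of its points are joined by a unique minimizing geodesic, this geodesic lies in $B$, and no other geodesic joining them lies in $B$.*
2. *If $g_1,\dots,g_N\in B$, they have exactly one mean $\mu$, and $\mu_k\to\mu$. More precisely, $\|\mu^{-1}\mu_k-I\|\le8\|Y(\mu_k)\|\to0$.*
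3. *$B$ contains every $g\in G$ with $\|g-I\|\le\frac15$.*

## 5. Results

We prove the two inequalities and then deduce the theorem.

**Lemma 1.** *Let $a,b$ be geodesics with $a(0)=b(0)$, velocities $U,V$, and total length $\sigma=\|U\|+\|V\|\le\frac74$. Put $Z=a^{-1}b-I$ and $W=V-U$. Then*

$$\langle Z(1),W(1)\rangle\ge\left(\tfrac78-\sigma\right)\|Z(1)\|^2,$$

*and $Z(1)=0$ only if $a=b$.*

*Proof.* Assume $\sigma>0$. The definition of $Z$ and equation (2) give

$$Z'=W+ZV-UZ,\qquad W'=[W^T,V]+[U^T,W].$$

Therefore

$$\langle Z,W\rangle'=\|W\|^2+\langle Z,\;WV^T-U^TW+W'\rangle=\|W\|^2+\langle Z,\;W^TV-UW^T\rangle.$$

Let $\phi$ solve

$$-\phi'=\phi^2+3\sigma|\phi|+\tfrac14\sigma^2,\qquad \phi(1)=\tfrac78-\sigma. \tag{5}$$

The Appendix checks that $\phi$ stays finite on $[0,1]$. The function $H=\langle Z,W\rangle-\phi\|Z\|^2$ satisfies

$$\begin{aligned}H'&\ge\|W\|^2-(\sigma+2|\phi|)\|Z\|\|W\|-(2\sigma|\phi|+\phi')\|Z\|^2\\&=\Big(\|W\|-\big(|\phi|+\tfrac\sigma2\big)\|Z\|\Big)^2.\end{aligned}$$

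So $H(1)\ge H(0)=0$, which is the stated inequality. If $Z(1)=0$, then $H(1)=0$, so $H$ is constant and $\|W(0)\|^2=H'(0)=0$. The geodesics then have the same initial velocity, and coincide. ∎

**Lemma 2.** *For all traceless $X,Y$,*

$$d(\operatorname{expp}X,\operatorname{expp}Y)^2\le\|X-Y\|^2+4\|X\|^2\|Y\|^2.$$

*Proof.* Assume $X,Y\ne0$, the other cases being immediate. Let $a(t)=\operatorname{expp}(tX)$, with velocity $U$, and let $s=s(t)$ run from $1$ to $0$. The path

$$t\mapsto e^{sY^T}a(t)\,e^{s(Y-Y^T)}$$

joins $\operatorname{expp}Y$ to $\operatorname{expp}X$. Up to conjugation by the orthogonal matrix $e^{s(Y-Y^T)}$, its velocity is

$$U+s'(Y+D),\qquad\text{where } D=a^{-1}Y^Ta-Y^T.$$

By (4), $\langle U,Y+D\rangle=\langle aU^Ta^{-1}+U-U^T,\,Y\rangle=\langle X,Y\rangle$. So (1) gives

$$d(\operatorname{expp}X,\operatorname{expp}Y)^2\le\|X\|^2-2\langle X,Y\rangle+\int_0^1s'^2\|Y+D\|^2dt.$$

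We bound the integrand. The matrices $Y^T+D$ and $Y^T$ are similar, so their squares have the same trace. This says that $2\langle Y,D\rangle=-\operatorname{tr}(D^2)\le\|D\|^2$. Hence

$$\|Y+D\|^2\le(1+u^2)\|Y\|^2,\qquad\text{where } u=\sqrt2\,\|D\|/\|Y\|.$$

The function $u$ is Lipschitz and $u(0)=0$. Since $D'=[Y^T+D,U]$, almost everywhere

$$u'\le2\|X\|(\sqrt2+u)\le\lambda\sqrt{1+u^2},\qquad\lambda=\sqrt{12}\,\|X\|.$$

Thus $u\le\sinh\lambda t$ and $\|Y+D\|\le\|Y\|\cosh\lambda t$. With the choice $s=1-\tanh(\lambda t)/\tanh\lambda$, the integral is at most

$$\lambda\coth\lambda\;\|Y\|^2\le\left(1+\tfrac13\lambda^2\right)\|Y\|^2=(1+4\|X\|^2)\|Y\|^2.\qquad∎$$

**Proof of part 1.** By Lemma 1, expp is injective on $\|X\|\le\frac78$. By Hopf–Rinow, every geodesic of length at most $\frac78$ is therefore the unique minimizing geodesic between its ends. Points of $B$ are less than $\frac12$ apart, so the minimizing geodesic between them is unique. A geodesic inside $B$ can contain no arc of length $\frac12$, since the ends of that arc would be $\frac12$ apart. Hence every geodesic inside $B$ is minimizing.

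It remains to show that the minimizing geodesic $\gamma$ between two points of $B$ stays in $B$. Its velocity $V$ has norm less than $\frac12$, so $\rho=\max_s d(I,\gamma(s))<\frac12$. Let $f(s)=\frac12d(I,\gamma(s))^2$, and let $P(s)$ be the final velocity of the minimizing geodesic from $I$ to $\gamma(s)$. Then $f'=\langle P,V\rangle$ and $\|P\|\le\rho$.

Apply Lemma 1 to the minimizing geodesics from $I$ to $\gamma(s)$ and $\gamma(s+\delta)$. Dividing by $\delta^2$ and letting $\delta\to0$ gives $\langle V,P'\rangle\ge(\frac78-2\rho)\|V\|^2$. By (2),

$$\|V'\|^2=2\|V^TV\|^2-2\|V^2\|^2\le2\|V\|^4.$$

Together these yield

$$f''\ge\left(\tfrac78-2\rho-\sqrt2\rho\right)\|V\|^2\ge\tfrac72\left(\tfrac14-\rho\right)\|V\|^2.$$

Suppose that $c=\rho-\frac14\ge0$. Then $f''\ge-c$, so $f$ exceeds its larger endpoint value by at most $c/8$. Thus $\frac12\rho^2<\frac1{32}+\frac c8$. But $\frac12\rho^2=\frac12(\frac14+c)^2\ge\frac1{32}+\frac c4$, a contradiction. ∎

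**Proof of part 2.** Apply Lemma 2 with $X=\operatorname{logg}(h^{-1}g_i)$ and $Y=Y(h)$, and average over $i$. For every $h\in G$ we obtain

$$F\big(h\operatorname{expp}Y(h)\big)\le F(h)-\big(1-4F(h)\big)\|Y(h)\|^2. \tag{6}$$

The sublevel sets of $F$ are compact, so a mean $\mu$ exists. As $F(\mu)\le F(I)<\frac1{16}$, inequality (6) forces $Y(\mu)=0$.

Now take any $h$ with $F(h)\le\frac14$, and put $\sigma_i=d(g_i,\mu)+d(g_i,h)$. The average of the $\sigma_i$ is at most $\sqrt{F(\mu)}+\sqrt{F(h)}\le\frac34$. In particular some $\sigma_j\le\frac34$, and so every $\sigma_i\le\sigma_j+2d(g_i,g_j)\le\frac74$.

Lemma 1 therefore applies to the minimizing geodesics from $g_i$ to $\mu$ and to $h$ with final velocities $-\operatorname{logg}(\mu^{-1}g_i)$ and $-\operatorname{logg}(h^{-1}g_i)$. The matrix $Z(1)=\mu^{-1}h-I$ is the same for every $i$, while $W(1)$ averages to $Y(\mu)-Y(h)=-Y(h)$. Averaging the lemma gives $-\langle Z(1),Y(h)\rangle\ge\frac18\|Z(1)\|^2$. Hence

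$$\|\mu^{-1}h-I\|\le8\|Y(h)\|\qquad\text{whenever }F(h)\le\tfrac14. \tag{7}$$

Any mean $h$ has $Y(h)=0$, so it equals $\mu$ by (7).

Finally, $F(\mu_0)=F(g_1)<\frac14$. By (6) and induction, $F(\mu_k)$ is nonincreasing and

$$\big(1-4F(g_1)\big)\sum_{k\ge0}\|Y(\mu_k)\|^2\le F(g_1).$$

So $Y(\mu_k)\to0$, and (7) applies to every $\mu_k$. ∎

**Proof of part 3.** If $\|g-I\|\le\frac15$, the logarithmic series gives a real matrix $L$ with $e^L=g$ and

$$\|L\|\le\sum_{m\ge1}\frac{5^{-m}}m<\frac14.$$

Since $e^{\operatorname{tr}L}=\det g=1$, the matrix $L$ is traceless. The path $e^{tL}$ lies in $G$, joins $I$ to $g$, and has length $\|L\|$. ∎

## 6. Summary

The theorem of [4] follows from two matrix inequalities, valid in every dimension. Lemma 1 replaces the injectivity and curvature estimates and the convexity radius theorem. Together with Lemma 2 it also replaces the general theorems on uniqueness of the mean and convergence of the iteration. As a by-product, for data in $B$ the size of a step bounds the error of the current iterate. We have kept the radii $\frac14$ and $\frac15$ of [4], and do not claim that they are optimal.

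## Appendix

We check that the solution of (5) is finite on $[0,1]$ when $0<\sigma\le\frac74$. Followed backwards from $t=1$, it increases and becomes infinite after time $J(s)/\sigma$, where

$$J(s)=\int_s^\infty\frac{dx}{x^2+3|x|+\frac14},\qquad s=\frac7{8\sigma}-1\ge-\frac12.$$

So we need $J(s)>\frac7{8(1+s)}$ for $s\ge-\frac12$. For $s\ge0$ this follows by integration from

$$x^2+3x+\tfrac14=\tfrac87(x+1)^2-\tfrac17\left(x-\tfrac52\right)^2.$$

On $[-\frac12,0]$ the difference $J(s)-\frac7{8(1+s)}$ is concave, so only $s=-\frac12$ remains. Using $x^2\le x/2$ on $[0,\frac12]$,

$$J\left(-\tfrac12\right)\ge2\int_0^{1/2}\frac{dx}{\frac72x+\frac14}+J\left(\tfrac12\right)>\tfrac47\ln8+\tfrac7{12}>1.77>\tfrac74.\qquad∎$$
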